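\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{R}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Approximation in $L^p(\mu)$ with\\ sparsely activated ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voigtlaender and Petersen showed that for any finite Borel measure $\mu$, quantized ReLU
networks of fixed depth with $O(\eps^{-d/\beta})$ weights and neurons approximate
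$C^\beta$ functions of $d$ variables to accuracy $\eps$ in $L^p(\mu)$.
The number of neurons has since been lowered to about $\eps^{-d/(2\beta)}$, which is optimal.
We show that far fewer neurons need to be \emph{active}, and we determine how many.
With $D\ge 6$ hidden layers, $D>\beta/d$, and the same number of weights, only
$O(\eps^{-1/\alpha})$ neurons are nonzero at any input, where
$\alpha=\min\{2D,\ \beta(D-1)+\beta/d\}$; for $d=1$, an interval of values of $\beta$
just above $2$ is excluded.
The exponent $1/\alpha$ stays bounded as $d\to\infty$.
It is optimal for every non-singular $\mu$, even for the average activity of networks with
arbitrary width and real weights.
For $\beta\ge 2D/(D-3)$, one network attains both the optimal activity and the optimal
number $\eps^{-d/\beta}/\log(1/\eps)$ of weights, up to constants.
\end{abstract}

\section{Introduction}

Many successful deep learning systems are built on the ReLU activation function
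$\varrho(x)=\max\{0,x\}$.
A ReLU neuron can be exactly zero, and then it contributes nothing to the next layer.
In trained networks, this is often the case for most neurons on any given input
\cite{Glorot,Lazy}.
The usual complexity measures of approximation theory do not register this effect,
since they count all neurons and weights.

This paper studies how many \emph{active} neurons are needed to approximate a smooth function.
Let $Q:=[-\frac12,\frac12]^d$, and let $\F$ be the set of all $f\in C^\beta(Q)$ with
$\|f\|_{C^\beta}\le B$.
Given a finite Borel measure $\mu$ on $Q$ and a depth, we look for networks that approximate
$f\in\F$ to accuracy $\eps$ in $L^p(\mu)$, have few weights, and activate as few neurons
as possible.
Our starting point is the main theorem of \cite{VP}.
We strengthen it by an activity bound with the optimal exponent.
The networks are ordinary feedforward networks, without any external routing mechanism.

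\paragraph*{Structure of the paper}
Section~\ref{sec:results} recalls the known size bounds and states our main result,
Theorem~\ref{thm:main}.
Section~\ref{sec:optimality} gives the matching lower bound, Theorem~\ref{thm:lower},
and lists what remains open.
The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:lowerproof}.

\section{Approximation results using sparsely activated networks}
\label{sec:results}

We use the network model of \cite{VP}, with one additional complexity measure.

\begin{definition}
A \emph{network} with $L(\Phi)=D+1$ layers, $D$ of them \emph{hidden}, is a tuple
$\Phi=((A_i,b_i))_{i=1}^{D+1}$ of matrices and vectors of compatible sizes.
For an input $x^{(0)}=x\in\R^d$, put
\[
  x^{(i)}:=\varrho(A_ix^{(i-1)}+b_i),\qquad 1\le i\le D,
\]
with $\varrho$ acting on each entry.
The \emph{realization} of $\Phi$ is $\Real(\Phi)(x):=A_{D+1}x^{(D)}+b_{D+1}\in\R$.
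We write $N(\Phi)$ for the number of neurons, and $W(\Phi)$ for the number of nonzero
\emph{weights}, that is, entries of the $A_i$ and $b_i$.
The network is \emph{$(s,\eps)$-quantized} if its weights lie in
$[-\eps^{-s},\eps^{-s}]\cap2^{-s\lceil\log_2(1/\eps)\rceil}\Z$.

A hidden neuron is \emph{active} at $x$ if its output is nonzero.
The \emph{activity} of $\Phi$ at $x$ is
\[
  \act(\Phi,x):=\sum_{i=1}^D\|x^{(i)}\|_{\ell^0},
\]
and $\act(\Phi):=\max_{x\in Q}\act(\Phi,x)$.
\end{definition}

Throughout, $m:=\lceil\beta\rceil-1$.
The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order
at most $m$ and the $(\beta-m)$-H\"older constants of those of order $m$.
Lebesgue measure is denoted by $\lambda$.

\subsection{Size bounds for fixed-depth networks}

The result that we improve reads as follows.

\begin{theorem}[Voigtlaender and Petersen \cite{VP}]\label{thm:VP}
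Let $d\in\N$ and $\beta,B,p\in(0,\infty)$.
For every finite Borel measure $\mu$ on $Q$ there are $C$ and $s$ with the following property.
Each $f\in\F$ admits, for each $\eps\in(0,\frac12)$, an $(s,\eps)$-quantized network $\Phi$ with
$\|f-\Real(\Phi)\|_{L^p(\mu)}\le C\eps$, with $N(\Phi)\lesssim W(\Phi)\le C\eps^{-d/\beta}$,
and with
\[
  L(\Phi)\le7+(1+\lceil\log_2\beta\rceil)(11+\beta/d).
\]
\end{theorem}

This extends a result of \cite{PV} for $\mu=\lambda$.
Later work obtained uniform approximation and reduced the size; see \cite{LSYZ,SYZ}.
The sharpest bound that we know of is the fixed-depth case of a theorem of Nagler.

\begin{theorem}[Nagler \cite{Nagler}]\label{thm:Nagler}
Each $f\in\F$ can be approximated uniformly to accuracy $\eps\in(0,\frac12)$ by a network
$\Phi$, with depth and weights bounded independently of $\eps$, such that
\[
  W(\Phi)\le N(\Phi)^2\lesssim\eps^{-d/\beta}/\log(1/\eps).
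\]
\end{theorem}

For quantized networks, neither of these two counts can be lowered;
see Section~\ref{sec:optimality}.
As to the activity, the networks in \cite{VP} contain a neuron proportional to
$\varrho(x_1-a_1)$ for each grid cube with corner $a$, so that they have activity of order
$\eps^{-d/\beta}$.
Theorem~\ref{thm:Nagler} bounds the activity by $\eps^{-d/(2\beta)}/\sqrt{\log(1/\eps)}$.
Both exponents grow linearly with $d$.

\subsection{Fixed-depth networks with few active neurons}

For $D$ hidden layers, define
\begin{equation}\label{eq:alpha}
\begin{aligned}
  \alpha&:=\min\{2D,\ \beta(D-1)+\beta/d\},\\
  \alpha'&:=\min\{2D,\ \beta(D-3)\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $\beta,B,p\in(0,\infty)$, and let $\mu$ be any finite Borel measure on $Q$.
Let $D\ge6$ be an integer with $D>\beta/d$.
There are $C>0$ and $s\in\N$, depending only on $d,\beta,B,p,D$ and $\mu(Q)$,
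such that the following holds for all $f\in\F$ and $\eps\in(0,\frac12)$.
In each of the cases (a) and (b) there is an $(s,\eps)$-quantized network $\Phi$ with
\[
  L(\Phi)=D+1,\qquad\|f-\Real(\Phi)\|_{L^p(\mu)}\le C\eps,
\]
and with the stated bounds.
\begin{itemize}
\item[(a)] If $d\ge2$, or if $d=1$ and $\beta\notin(2,\frac{2D}{D-3})$:
\[
  N(\Phi)+W(\Phi)\le C\eps^{-d/\beta},\quad\act(\Phi)\le C\eps^{-1/\alpha}.
\]
\item[(b)] For all $d$ and $\beta$:
\[
  N(\Phi)+W(\Phi)\le\frac{C\eps^{-d/\beta}}{\log(1/\eps)},\quad
  \act(\Phi)\le C\eps^{-1/\alpha'}.
\]
\end{itemize}
\end{theorem}

The activity bounds hold at \emph{every} point of $Q$.
Since $\alpha\ge\alpha'>2\beta/d$, they are smaller than the neuron count of
Theorem~\ref{thm:Nagler} by a power of $\eps$.
For instance, let $d=100$, $\beta=4$, and $D=10$.
Up to logarithms, a quantized network then needs $\eps^{-25}$ weights and $\eps^{-12.5}$ neurons
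if $\mu=\lambda$, but only $O(\eps^{-1/20})$ neurons have to be active at a time.
The constants do depend on $d$.

Part (b) also improves the depth in Theorem~\ref{thm:VP}.
The smallest admissible $D$ gives $L(\Phi)=\max\{7,\lfloor\beta/d\rfloor+2\}$,
with no factor $\log_2\beta$.
For comparison, $L(\Phi)\ge\beta/(2d)$ is necessary if $\mu=\lambda$; see \cite{PV,VP}.

\paragraph*{Related results}
For threshold circuits, the number of active gates was studied by Uchizawa, Douglas,
and Maass \cite{UDM}.
They keep it small by silencing the gates that are irrelevant for the current input,
and we use the same principle.
Baykal et al.\ \cite{Baykal} approximate Lipschitz functions by sparsely activated models
in which a separate hash function does the routing.
Learning with sparsely activated shallow networks is treated in \cite{Awasthi,Rademacher}.
We are not aware of earlier sharp activity exponents for the approximation of smooth functions
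by deep ReLU networks.

\section{Optimality of the activity bounds}
\label{sec:optimality}

We first recall the limits on the size.
For $W\le\eps^{-d/\beta}$, the $(s,\eps)$-quantized networks with at most $W$ nonzero weights
have $2^{O(W\log(1/\eps))}$ realizations \cite[Lemma~B.4]{PV}.
The $\eps$-entropy of $\F$ in $L^p(\lambda)$ is of order $\eps^{-d/\beta}$ \cite{KT,Clements}.
Thus, for $\mu=\lambda$, some $f\in\F$ requires
\begin{equation}\label{eq:sizelower}
  N(\Phi)^2\ge W(\Phi)\gtrsim\eps^{-d/\beta}/\log(1/\eps).
\end{equation}

Our lower bound for the activity needs no assumption on the size or the weights.
It applies even if the activity is only bounded on average.

\begin{theorem}\label{thm:lower}
Let $d,D\in\N$ and $\beta,B,p\in(0,\infty)$.
Let $\mu$ be a finite Borel measure on $Q$ that is not singular with respect to $\lambda$.
There is $c>0$ such that for each $\kappa\ge2$, some $f\in\F$ satisfies
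\begin{multline*}
  \|f-\Real(\Phi)\|_{L^p(\mu)}\\
  \ge c\max\Big\{\kappa^{-2D},\ \big(\kappa^{d(D-1)+1}\log\kappa\big)^{-\beta/d}\Big\}
\end{multline*}
for all networks $\Phi$ with $D$ hidden layers and $\int\act(\Phi,x)\,d\mu(x)\le\kappa$.
\end{theorem}

For non-singular $\mu$ and $D$ as in Theorem~\ref{thm:main}, we arrive at the following picture.
\begin{itemize}
\item The exponent $\alpha$ is exact.
If $\alpha=2D$, the activity bound in (a) is optimal up to a constant.
Otherwise, it is optimal up to the factor $(\log(1/\eps))^{1/(d(D-1)+1)}$.

\item If $\beta\ge2D/(D-3)$, then $\alpha'=\alpha=2D$.
For $\mu=\lambda$, the network in (b) then has both optimal activity and, by
\eqref{eq:sizelower}, an optimal number of weights, up to constants.
This covers all admissible $D$ if $\beta\ge4$, and all large $D$ if $\beta>2$.

\item In the case excluded from (a), we have $\alpha=2D$.
This exponent is attained by applying (a) with smoothness $2$, but at the cost of
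$O(\eps^{-1/2})$ weights.
We do not know whether $O(\eps^{-1/\beta})$ weights suffice.

\item For $\beta<2D/(D-3)$, we do not know whether the logarithmic saving in (b) is compatible
with the exponent $\alpha$.
We also leave open the optimal activity for singular measures and for the uniform norm.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The construction has two parts.
A narrow network computes digits and powers of a few linear forms in $x$.
These digits then switch off almost all of the other neurons.
Switching and computing take place in the same layers, which is needed for the exact exponent.

In this section, $C$ and all implied constants depend only on $d,\beta,B,p,D,\mu(Q)$,
and $C$ may change from line to line.
We may assume that $\eps$ is small, since otherwise the zero network will do.
A \emph{dyadic number} is one of the form $2^{-j}$ with $j\in\N_0$.

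Our first lemma deals with quantization.
Plain rounding could turn inactive neurons into active ones, so we also lower the biases.

\begin{lemma}[variant of {\cite[Lemma~3.7]{BGKP}}]\label{lem:round}
For $a\ge1$ there is $s=s(a,D)\in\N$ with the following property.
Let $\Psi$ have $D$ hidden layers, and let $N(\Psi)$ and all weights of $\Psi$ be bounded
in absolute value by $\eps^{-a}$.
Then there is an $(s,\eps)$-quantized network $\Phi$ with the same layer sizes such that
$W(\Phi)\le W(\Psi)+N(\Psi)$ and, for all $x\in Q$,
\[
  |\Real(\Phi)(x)-\Real(\Psi)(x)|\le\eps,\quad\act(\Phi,x)\le\act(\Psi,x).
\]
\end{lemma}

\begin{proof}
Put $M:=\eps^{-a}$ and $\xi:=2^{-s\lceil\log_2(1/\eps)\rceil}$.
On $Q$, the inputs and hidden neurons of $\Psi$ are bounded by $G:=(2M^2)^D$.
We modify the layers in order.
Suppose that the outputs of layer $i-1$ have changed by at most $e_{i-1}$, where $e_0=0$.
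Round the entries of $A_i$ to nearest points of $\xi\Z$.
Each entry of $A_ix^{(i-1)}$ has then changed by at most $\zeta_i:=2M^2e_{i-1}+MG\xi$.
Subtract $\zeta_i$ from each entry of $b_i$ and round down to $\xi\Z$.
Now no pre-activation has increased, and each has decreased by at most $e_i:=2\zeta_i+\xi$.
In particular, no inactive neuron becomes active.
Finally, $e_{D+1}\le M^{C(D)}\xi$, so all claims hold for large $s$.
\end{proof}

We also need a known estimate for shallow networks.

\begin{lemma}[Yang and Zhou \cite{YangZhou}]\label{lem:shallow}
Let $\beta<(d+3)/2$, or let $d=1$ and $\beta=2$.
If $g\in C^\beta(Q)$, $\|g\|_{C^\beta}\le1$, and $n\in\N$, there is a sum $G$ of $O(n)$ terms
$c\,\varrho(a\cdot x+b)$, with all parameters bounded by $Cn^C$, such that
$\sup_Q|g-G|\le Cn^{-\beta/d}$.
\end{lemma}

In \cite{YangZhou} the case $\beta<(d+3)/2$ is stated on the unit ball.
The error bound there is a constant times
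$\max\{n^{-\beta/d},M^{-2\beta/(d+3-2\beta)}\}$, for $n$ terms with unit vectors $(a,b)$
and outer coefficients of $\ell^1$ norm at most $M$.
Extension and scaling give the version above.
For $d=1$ and $\beta=2$, one uses linear interpolation.

We now build the narrow network.
Digit extraction by ReLU networks is classical \cite{BMM,Yarotsky18}.
Here we combine it with the positive homogeneity of $\varrho$, so that the same layers
also compute powers.
A \emph{signal} of a layer is an affine function of the outputs of that layer,
viewed as a function of $x\in Q$.

\begin{lemma}\label{lem:digits}
Let $k\ge2$ be an integer, let $0<\tau<1/k$, and let $u:Q\to[0,1)$ be affine.
Let $a_1,a_2,\dots$ be the base-$k$ digits of $u(x)$.
Call $x$ \emph{regular} if $\dist(u(x),k^{-D}\Z)\ge\tau$.
There are $D$ hidden layers of width $O(k)$, with weights bounded by $k^C/\tau$,
that have the following properties.
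\begin{itemize}
\item[(i)] For each $i\le D$, layer $i$ and all later layers have signals
$1=\sigma_{i,0}\ge\sigma_{i,1}\ge\dots\ge\sigma_{i,k}=0$, each involving at most two neurons.
At every $x\in Q$, at most one of these lies outside $\{0,1\}$.
At regular points, $\sigma_{i,b}=\one_{a_i\ge b}$.
\item[(ii)] For $0\le j\le m$, there is a linear combination $M_j$ of the neurons of layer $D$,
with coefficients bounded by $k^C/\tau$, such that $|M_j-u^j|\le Ck^{-2D}$ at regular points.
\item[(iii)] All pre-activations are bounded on $Q$ by $k^C$.
So is $M_j$, even after a common nonnegative function is subtracted from all
pre-activations of layer $D$.
\end{itemize}
The constants do not depend on $k$, $\tau$, or $u$.
\end{lemma}

\begin{proof}
Write $u=y_i+k^{-i}r_i$ with $y_i\in k^{-i}\Z$ and $r_i\in[0,1)$.
Then $y_0=0$, $r_0=u$, and
\[
  a_i=\lfloor kr_{i-1}\rfloor,\quad r_i=kr_{i-1}-a_i,\quad y_i=y_{i-1}+k^{-i}a_i.
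\]
Suppose that layer $i-1$ has signals $c_j,z_j$ for $0\le j\le m$, where $c_0\equiv1$ and,
at regular points,
\[
  c_j=y_{i-1}^{\,j},\qquad z_j=y_{i-1}^{\,j}\,r_{i-1}.
\]
This is true for the input layer, with $0^0=1$.
For $0\le j\le m$ and $0\le b<k$, place in layer $i$ the two neurons that occur in
\begin{align*}
  U_{j,b}&:=\varrho\big(z_j-\tfrac bkc_j\big),\\
  S_{j,b}&:=\tau^{-1}\Big[\varrho\big(z_j-\tfrac bkc_j+\tau c_j\big)
            -\varrho\big(z_j-\tfrac bkc_j\big)\Big].
\end{align*}
At a regular point we have $c_j\ge0$ and $\dist(r_{i-1},k^{-1}\Z)\ge\tau$, and therefore
\[
  U_{j,b}=c_j\,\varrho(r_{i-1}-b/k),\qquad S_{j,b}=c_j\,\one_{r_{i-1}\ge b/k}.
\]
Consequently, if $\psi$ is affine on each interval $[b/k,(b+1)/k)$, then $c_j\psi(r_{i-1})$
is a linear combination of the $U_{j,b}$ and $S_{j,b}$ at regular points.
The coefficients are the initial values and the jumps of $\psi'$ and $\psi$.
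For $\nu\in\{0,1\}$, the expansion
\[
  y_i^{\,j}r_i^\nu=\sum_{l=0}^j\binom jl\,y_{i-1}^{\,l}\,(k^{-i}a_i)^{j-l}(kr_{i-1}-a_i)^\nu
\]
consists of terms of this kind.
Hence $y_i^{\,j}$ and $y_i^{\,j}r_i$ are linear combinations of the signals $U$ and $S$,
with coefficients $O(k)$.
We take these as the new $c_j$ and $z_j$, except that we keep $c_0\equiv1$.

For (i), let $\sigma_{i,b}:=S_{0,b}$ for $0<b<k$.
As functions of $z_0$, these are ramps from $0$ to $1$ over the disjoint intervals
$(b/k-\tau,b/k)$.
Being nonnegative, each can be copied to the later layers by one neuron per layer.

For (ii), let $M_j$ be the combination of the signals $U,S$ of layer $D$ that equals
$y_D^{\,j}+jk^{-D}y_D^{\,j-1}r_D$ at regular points; for $j=0$ take $S_{0,0}$.
Taylor's theorem gives the error bound.

For (iii), note that $|U_{j,b}|\le|z_j|+|c_j|$ and $|S_{j,b}|\le|c_j|$ at all points.
Both inequalities survive the subtraction of a common nonnegative number inside $\varrho$.
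The claim follows by induction over the layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend $f$ to $\R^d$ with $\|f\|_{C^\beta}\le C$.
Let $h$ be the largest dyadic number with $h\le\eps^{1/\beta}$.
Let $k$ be the smallest power of two with $k\ge\eps^{-1/\alpha}$ in case (a),
and with $k\ge\eps^{-1/\alpha'}$ in case (b).
Since $2\beta/d<\alpha'\le\alpha\le2D$, there is $\delta>0$ such that in both cases
\begin{equation}\label{eq:k}
  k^{-2D}\le\eps,\qquad k^2\lesssim\eps^{-d/\beta+(m+3)\delta}.
\end{equation}
The parameter $\tau\in(0,1/k)$ will be fixed in Step~5.

\smallskip
\emph{Step 1: Linear forms and cells.}
Fix a finite set $V\subset\{v\in\R^d:\|v\|_1\le\frac12\}$ such that, for each $j\le m$,
the powers $(v\cdot x)^j$ with $v\in V$ span the homogeneous polynomials of degree $j$.
We require that $V$ contains the vectors $v_1,\dots,v_d$ given by $v_i\cdot x=x_i/2$.
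For shifts $\omega_v\in[0,\frac14]$, put
\[
  u_v(x):=\tfrac14+\omega_v+v\cdot x,
\]
so that $u_v(Q)\subset[0,1)$.
From now on, \emph{regular} means regular for every $u_v$.
As in \cite{VP}, we choose the shifts by averaging.
For uniformly random shifts, each $x\in Q$ is irregular with probability $O(k^D\tau)$.
By Fubini's theorem, we can fix them so that
\begin{equation}\label{eq:irregular}
  \mu(\{x\in Q:x\text{ is irregular}\})\lesssim k^D\tau.
\end{equation}
All estimates below are uniform in the shifts.

The \emph{backbone} consists of the networks of Lemma~\ref{lem:digits} for all $u_v$,
together with $d$ neurons per layer that carry the values $x_i+1$.
It has $O(k)$ neurons and $O(k^2)$ weights, which by \eqref{eq:k} is within all the
required bounds.
We write $M_{v,j}$ for its approximation of $u_v^{\,j}$.

For dyadic $t$, a \emph{$t$-cell} is a set
$\{x\in\R^d:u_{v_i}(x)\in J_i\text{ for all }i\}$, where the $J_i\subset[0,1)$ are half-open
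dyadic intervals of length $t$.
There are $t^{-d}$ such cells.
They are disjoint cubes of side $2t$, and they cover $Q$.
For a cell $P$, let $x_P$ be its lower corner, and let $T_P$ be the Taylor polynomial of $f$
of degree $m$ at $x_P$.

\smallskip
\emph{Step 2: Gates.}
A \emph{selector} is a family $(e_b)_b$ of nonnegative signals with two properties.
At each $x\in Q$, their sum is at most $1$ and at most two of them are nonzero.
At each regular point, one of them equals $1$.
The \emph{value} of the selector at $x\in Q$ is the first index $b$ that maximizes $e_b(x)$.
By Lemma~\ref{lem:digits}(i), $e_b=\sigma_{i,b}-\sigma_{i,b+1}$ is a selector whose value at
regular points is the digit $a_i$.

A \emph{test} asks whether the value of a selector lies in a given set $E$.
Put $e_E:=\sum_{b\in E}e_b$.
If the test fails at $x$, then $e_E(x)$ is at most the second largest of the $e_b(x)$,
so $e_E(x)\le\frac12$.
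A \emph{gate} is a list of $O(1)$ tests, and it is \emph{open} if all of them succeed.
Let $\Delta\ge0$ be the sum of $1-e_E$ over the tests of the gate.
To \emph{gate} a neuron $\varrho(\psi)$ means to replace it by
\[
  \varrho(\psi-\Lambda\Delta),\qquad\text{where }\Lambda\ge2\sup\nolimits_Q|\psi|.
\]
This takes no extra layer.
The gated neuron vanishes at \emph{every} $x\in Q$ at which the gate is closed.
At regular points at which the gate is open, it equals $\varrho(\psi)$.
When a group of neurons is gated, we use the smallest $\Lambda$ that works for all of them.

Let $J\subset[0,1)$ be a dyadic interval of length at least $k^{-j}$.
Since $k$ is a power of two, the condition $u_v\in J$ restricts each of the first $j$ digits
of $u_v$ to an interval $E$ of integers.
For such $E$, the sum $e_E$ telescopes and involves at most four neurons.
So in any layer after the $j$-th, a neuron can be gated by ``$u_v\in J$'' with $O(1)$ extra
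weights.
The same holds for ``$x\in P$'', if $P$ is a $t$-cell with $t\ge k^{-j}$.
Distinct intervals of equal length impose incompatible conditions on the digits.
Hence \emph{at most one of their gates is open at any $x\in Q$}, regular or not,
and likewise for distinct $t$-cells.

\smallskip
\emph{Step 3: The construction for (b).}
To save a logarithm, we use a dictionary of local shapes, as in \cite{Yarotsky17}.
Let $K:=\lceil\eps^{-\delta}\rceil$.
For $\ell\in\N$, consider the functions on $[0,2\ell]^d$ whose derivatives up to order $m$
vanish at $0$, and whose derivatives of order $m$ have H\"older constant at most
$\|f\|_{C^\beta}$.
By rescaling and the entropy bound of \cite{KT}, this class has a subset $X$ with
$|X|\le2^{C_0\ell^d}$ that is $1$-dense in the sup norm, where $C_0\ge1$ is a constant.
Let $\ell$ be the largest power of two with $2^{C_0\ell^d}\le K$.
Then $\ell^d\asymp\log(1/\eps)$, $\ell^d\le K$, and $\ell h\le1$.

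We call the $\ell h$-cells \emph{patches}.
For a patch $P$, the function $z\mapsto h^{-\beta}(f-T_P)(x_P+hz)$ lies in the above class.
Choose $\varphi_P\in X$ within distance $1$ of it.
The $h$-cells in $P$ have corners $x_P+2h\iota$, where $\iota\in\{0,\dots,\ell-1\}^d$.
Let $q_{\varphi,\iota}$ be the Taylor polynomial of $\varphi\in X$ of degree $m$ at $2\iota$,
and put
\[
  Y_{P,\iota}(x):=h^\beta q_{\varphi_P,\iota}\big((x-x_P)/h\big).
\]
On the $h$-cell $(P,\iota)$ we have $|f-T_P-Y_{P,\iota}|\lesssim\eps$.
The derivatives of $Y_{P,\iota}$ of order $j\le m$ at the corner of this cell are
$O((\ell h)^{\beta-j})=O(1)$.
Thus $T_P$ and $Y_{P,\iota}$ have bounded coefficients.

By the choice of $V$, there are linear functionals $c_{v,j}$ of bounded norm such that
$q=\sum_{v\in V}\sum_{j\le m}c_{v,j}(q)\,u_v^{\,j}$ for all polynomials $q$ of degree at most $m$.
Let $\hat c_{v,j}(P)$ be $c_{v,j}(T_P)$ rounded to $\eps\Z$, and put
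\[
  \gamma_{v,j}(P,\iota):=\hat c_{v,j}(P)+c_{v,j}(Y_{P,\iota})=O(1).
\]
Lemma~\ref{lem:digits}(ii) and \eqref{eq:k} show that
\begin{equation}\label{eq:b}
  \Big|f-\sum_{v,j}\gamma_{v,j}(P,\iota)\,M_{v,j}\Big|\lesssim\eps
\end{equation}
at the regular points of the cell $(P,\iota)$.

We describe each patch by $O(1)$ \emph{symbols} in $\{0,\dots,K-1\}$:
\begin{itemize}
\item the index of $\varphi_P$ in $X$;
\item the base-$K$ digits of the $d$ integers that give the position of $P$ in the grid;
\item the base-$K$ digits of the integers $\hat c_{v,j}(P)/\eps+\lceil C/\eps\rceil\ge0$.
\end{itemize}
Both $x_P$ and $\hat c_{v,j}(P)$ are affine functions of the symbols.
For fixed $\varphi_P$ and $\iota$, the number $c_{v,j}(Y_{P,\iota})$ is a polynomial in $x_P$
of degree at most $m$.
Expanding it, we write $\gamma_{v,j}$ as a sum of $O(1)$ \emph{terms}.
Each term is bounded by $\eps^{-C}$ and depends only on $\iota$ and on a fixed set of at most
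$m+1$ symbols.

We add the following neurons to the backbone.

\emph{Layer $D-2$.}
For each patch $P$, add the neuron $\varrho(1)$, gated by ``$x\in P$'', and call it $\pi_P$.
This is possible because $k^{-(D-3)}\le h$, by the definition of $\alpha'$.
We have $0\le\pi_P\le1$, and at most one $\pi_P$ is nonzero at any point.

\emph{Layer $D-1$.}
For each symbol and each $b<K$, add a neuron that sums $\pi_P$ over the patches in which
this symbol equals $b$.
This gives a selector for each symbol.

\emph{Layer $D$.}
Consider a term of $\gamma_{v,j}$, and an assignment of values to $\iota$ and to the symbols
on which this term depends.
Add a copy of the neurons that form $M_{v,j}$, gated by this assignment.
Connect it to the output as in $M_{v,j}$, multiplied by the corresponding value of the term.
Prescribing $\iota$ amounts to prescribing some of the first $\log_2(1/h)$ binary digits of the
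$u_{v_i}$.
So it is expressed by $O(1)$ tests on base-$k$ digits, each involving $O(k)$ neurons.

At regular points, the resulting network $\Psi$ computes the sum in \eqref{eq:b}.
Each $\pi_P$ has $O(1)$ incoming and outgoing weights.
Layer $D$ contains $O(K^{m+1}\ell^d)$ copies, with $O(k^2)$ weights each.
By \eqref{eq:k},
\[
  N(\Psi)+W(\Psi)\lesssim(\ell h)^{-d}+K^{m+2}k^2\lesssim\frac{\eps^{-d/\beta}}{\log(1/\eps)}.
\]
At any $x\in Q$, only $O(1)$ of the added neurons in layers $D-2$ and $D-1$ are active.
For each term, at most one copy has an open gate.
Hence $\act(\Psi)\lesssim k$.

\smallskip
\emph{Step 4: The construction for (a).}
If $\beta\ge2D/(D-3)$, then $\alpha=\alpha'$ and Step~3 applies.
Since $2D/(D-3)\le4$, it remains to treat the cases $\beta\le2$ and $2<\beta<2d$.
Every neuron added to the backbone will now lie in layer $D$, and will be a gated version of
some $\varrho(a\cdot x+b)$ with $O(1)$ weights.
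It therefore suffices to count neurons.

Put $t_*:=k^{-(D-1)}$ and $t_0:=\max\{h,t_*\}$.
Cells and intervals of all dyadic scales $t\ge t_*$ are available as gates in layer $D$.
Let $f_t$ be the function that equals $T_P$ on each $t$-cell $P$.
We approximate $f-f_{t_0}$ and $f_{t_0}$ separately.

\emph{The remainder $f-f_{t_0}$.}
If $t_*\le h$, it is $O(\eps)$ and we drop it.
Suppose that $t_*>h$, so that $t_*>\eps^{1/\beta}$.
Since $t_*\le\eps^{(D-1)/(2D)}$, this forces $\beta<2D/(D-1)<5/2$.
If $d=1$, we also have $\beta\le2$.
So Lemma~\ref{lem:shallow} applies.
After rescaling a $t_*$-cell $P$ to $Q$, the function $f-T_P$ has $C^\beta$ norm $O(t_*^\beta)$.
With $n:=(t_*/h)^d$, we obtain $O(n)$ neurons that approximate it on $P$ with error
$O(t_*^\beta n^{-\beta/d})=O(\eps)$.
Gate them by ``$x\in P$''.
This adds $O(t_*^{-d}n)=O(\eps^{-d/\beta})$ neurons, of which $O(n)$ are active at any point.
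The bound $\alpha\le\beta(D-1)+\beta/d$ gives $k^{d(D-1)+1}\ge\eps^{-d/\beta}$, and hence
\[
  n\lesssim k^{-d(D-1)}\eps^{-d/\beta}\le k.
\]

\emph{The function $f_{t_0}$, for $\beta\le2$.}
It is affine on each $t_0$-cell, so two gated neurons per cell represent it at regular points.
There are at most $h^{-d}$ cells, and only one of their gates is open at a time.

\emph{The function $f_{t_0}$, for $2<\beta<2d$.}
With $f_2:=0$, write $f_{t_0}=\sum_t(f_t-f_{2t})$, where $t$ runs over the dyadic numbers in
$[t_0,1]$.
On a $t$-cell $P$, the difference $f_t-f_{2t}$ is a polynomial whose derivatives of order $j$
at $x_P$ are $O(t^{\beta-j})$.
It can thus be written as $\sum_{v\in V}q_{P,v}(u_v)$, where
\[
  q_{P,v}(y)=\sum_{j\le m}b_{P,v,j}\,(y-u_v(x_P))^j,\quad|b_{P,v,j}|\lesssim t^{\beta-j}.
\]
In particular, $|q_{P,v}''|\lesssim t^{\beta-2}$ within distance $2t$ of $u_v(x_P)$.
Put
\[
  \rho:=\tfrac12\min\{\beta-2,2d-\beta\},\qquad\theta_t:=\max\{t,h/t\}^\rho\le1,
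\]
and note that $\sum_t\theta_t\lesssim1$.
Let $\eta_t$ be the largest dyadic number with $\eta_t^2\le h^\beta t^{2-\beta}\theta_t$.
Then $\eta_t\le h\le t$.

Consider the dyadic intervals $J\subset[0,1)$ of length $\max\{\eta_t,t_*\}\le t$ that meet
$u_v(P)$.
As $u_v(P)$ has length at most $t$, there are $O(t/|J|)$ of them.
On each one, interpolate $q_{P,v}$ linearly between the multiples of $\eta_t$.
The error is $O(t^{\beta-2}\eta_t^2)=O(\eps\theta_t)$, and the interpolant is a combination of
$O(|J|/\eta_t)$ neurons.
Gate these by ``$x\in P$ and $u_v\in J$''.
Summing over $t$, $P$, $v$, and $J$, we approximate $f_{t_0}$ with error $O(\eps)$ at regular
points.

Since $\theta_t\ge(h/t)^\rho$, the number of added neurons is at most a constant times
\[
  \sum_t t^{-d}\frac t{\eta_t}
  \lesssim h^{-d}\sum_t(h/t)^{(2d-\beta-\rho)/2}\lesssim\eps^{-d/\beta}.
\]
For each $t$ and $v$, at most one gate $(P,J)$ is open at any point.
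Since $\theta_t\ge t^\rho$, the number of active added neurons is at most a constant times
\[
  \sum_t\Big(1+\frac{t_*}{\eta_t}\Big)
  \lesssim\log\frac1\eps+\frac{t_*}{\sqrt\eps}\sum_t t^{(\beta-2-\rho)/2}\lesssim k.
\]
The last step uses $t_*/\sqrt\eps\le k$, which follows from \eqref{eq:k}.

\smallskip
\emph{Step 5: Irregular points and quantization.}
In both cases we have obtained a network $\Psi$ with $D$ hidden layers, the required size and
activity, and $|f-\Real(\Psi)|\lesssim\eps$ at regular points.
Its output is a sum of at most $\eps^{-C}$ summands, with coefficients bounded by $\eps^{-C}$.
Each summand is a gated copy of some $M_{v,j}$, or a gated neuron $\varrho(a\cdot x+b)$ with
$|a|,|b|\le\eps^{-C}$.
Lemma~\ref{lem:digits}(iii) therefore gives $\sup_Q|f-\Real(\Psi)|\le\eps^{-C_1}$,
with $C_1$ \emph{independent of $\tau$}.
Now choose $\tau:=k^{-D}\eps^{p(C_1+1)}$.
By \eqref{eq:irregular},
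\[
  \int_Q|f-\Real(\Psi)|^p\,d\mu\lesssim\eps^p+k^D\tau\,\eps^{-pC_1}\lesssim\eps^p.
\]
All weights of $\Psi$ are bounded by a fixed power of $1/\eps$.
Lemma~\ref{lem:round} yields the desired network $\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lowerproof}

The depth lower bounds in \cite{Yarotsky17,SafranShamir,PV} find a region on which a small
network is affine.
We show that small activity is enough for this, whatever the width.
Stopping one layer earlier leaves a small shallow network, for which we use the next lemma.
Its proof is a standard count of sign patterns; compare \cite{Siegel} for the passage from
a grid to sets of positive measure.

\begin{lemma}\label{lem:hard}
For $n\ge2$ there is $g\in C_c^\infty((0,1)^d)$ with $\|g\|_{C^\beta}\le1$ such that every
function $G(x)=\sum_{i=1}^nc_i\varrho(a_i\cdot x+b_i)$ satisfies
\[
  |g-G|\ge c\,(n\log n)^{-\beta/d}
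\]
on a subset of $[0,1]^d$ of measure at least $2^{-d-2}$.
Here, $c=c(d,\beta)>0$.
\end{lemma}

\begin{proof}
Consider the $\nu=M^d$ points $\iota/M$ with $\iota\in\{0,\dots,M-1\}^d$.
By Sauer's lemma, one neuron has at most $(\nu+1)^{d+1}$ activation patterns on these points.
Once all $n$ patterns are fixed, the vector of values of $G$ lies in a linear space of
dimension at most $(d+1)n$.
Count $0$ as negative.
By Sauer's lemma again, the functions $G$ produce at most $(\nu+1)^{2(d+1)n}$ sign vectors
in total.
This is less than $e^{\nu/8}$ for a suitable $M\asymp(n\log n)^{1/d}$.
By Hoeffding's inequality, some $\sigma\in\{\pm1\}^\nu$ then differs from each of these vectors
in at least $\nu/4$ places.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi=1$ on $[\frac14,\frac34]^d$.
Put $g(x):=c'M^{-\beta}\sum_\iota\sigma_\iota\psi(Mx-\iota)$, where $c'=c'(d,\beta)>0$ ensures
that $\|g\|_{C^\beta}\le1$.
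The class of functions $G$ is invariant under translations.
Hence, for each $z\in[\frac14,\frac34]^d$, we have $|g-G|\ge c'M^{-\beta}$ at no fewer than
$\nu/4$ of the points $(\iota+z)/M$.
Integrating over $z$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may now depend on $\mu$, but not on $\kappa$ or $\Phi$.
Put $\Gamma:=3(2\cdot3^d)^D$ and $\delta_0:=3^{-d}/(8\Gamma)$.
Since $\mu$ is not singular, there are $c_0>0$ and a Borel set $E$ with $\lambda(E)>0$ such that
$\mu\ge c_0\lambda$ on $E$.
By the Lebesgue density theorem, there is a closed cube $I_0\subset Q$ with
$\lambda(I_0\setminus E)\le\delta_0\lambda(I_0)$.
Put
\[
  c_1:=c_0\lambda(I_0),\quad n:=\lceil2\cdot3^d\,\Gamma\kappa/c_1\rceil,\quad b:=2(d+1)n.
\]
For a cube $I$, let $I'$ be the concentric closed cube with one third of its side length.
The \emph{children} of $I$ are the $b^d$ congruent closed cubes into which $I'$ divides.
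The resulting tree of cubes below $I_0$ does not depend on $f$ or $\Phi$.

Let $f\in\F$, let $\Phi$ be as in the theorem, and let $e>\|f-\Real(\Phi)\|_{L^p(\mu)}$.
The function
\[
  Z:=c_1\one_E\Big(\frac{\act(\Phi,\cdot)}\kappa+\frac{|f-\Real(\Phi)|^p}{e^p}\Big)
     +\frac{\one_{Q\setminus E}}{\delta_0}
\]
has mean at most $3$ on $I_0$.
We construct cubes $I_1,\dots,I_D$, each a child of the previous one, with two properties:
the outputs of the first $j$ hidden layers are affine on $I_j$, and $Z$ has mean at most
$3(2\cdot3^d)^j$ on $I_j$.

Suppose that $I_j$ is given, with $j<D$.
The pre-activations of layer $j+1$ are affine on $I_j$.
Say that a neuron of this layer \emph{switches} if its pre-activation is non-constant on $I_j$
and has a zero in $I_j'$.
Such a neuron is active in the interior of a corner cube of $I_j$ of relative volume $3^{-d}$.
The complement of $E$ has relative volume at most $\Gamma\delta_0=3^{-d}/8$ in $I_j$.
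So each switching neuron contributes at least $3^{-d}/2$ to the mean of
$\one_E\act(\Phi,\cdot)$ on $I_j$.
This mean is at most $\Gamma\kappa/c_1$, and hence \emph{at most $n$ neurons switch}.

A hyperplane meets at most $(d+1)b^{d-1}$ children of $I_j$.
To see this, count along the coordinate in which its normal vector is largest.
By the choice of $b$, at least half of the children therefore avoid the zero sets of all
switching neurons.
Layer $j+1$ is affine on each of these children.
Together they fill at least the fraction $3^{-d}/2$ of $I_j$.
So on one of them, the mean of $Z$ is at most $2\cdot3^d$ times its mean on $I_j$.
We take this child as $I_{j+1}$.

The mean of $Z$ is at most $\Gamma$ on both $I_D$ and $I_{D-1}'$.
Let $I$ be one of these two cubes.
Suppose that $|f-\Real(\Phi)|\ge\eta$ on a subset of $I$ of relative volume at least $2^{-d-2}$.
The part of this subset inside $E$ has relative volume at least $2^{-d-3}$.
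Thus $c_12^{-d-3}(\eta/e)^p\le\Gamma$, that is,
\begin{equation}\label{eq:transfer}
  e\gtrsim\eta.
\end{equation}
We apply this to two functions $f$.

First, let $f(x)=c_2x_1^2$, with $c_2>0$ so small that $f\in\F$.
The cube $I_D$ has side $t\asymp\kappa^{-D}$, and $\Real(\Phi)$ is affine on it.
The set on which a monic quadratic polynomial of one variable has absolute value at most
$t^2/32$ has measure at most $t/2$.
Hence $|f-\Real(\Phi)|\ge c_2t^2/32$ on at least half of $I_D$.
By \eqref{eq:transfer}, $e\gtrsim\kappa^{-2D}$.

Second, consider the cubes $I'$, where $I$ runs through generation $D-1$ of the tree.
They are disjoint and have a common side $t\asymp\kappa^{-(D-1)}$.
Let $x_{I'}$ be the lower corner of $I'$.
Take $g$ from Lemma~\ref{lem:hard} for $n+2$ neurons, and put
\[
  f(x):=c_3\,t^\beta\sum_I g\big((x-x_{I'})/t\big).
\]
The summands have disjoint supports, so $f\in\F$ for a small $c_3=c_3(d,\beta,B)>0$.
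On $I_{D-1}'$, the function $\Real(\Phi)$ is an affine function plus a combination of at most
$n$ switching neurons.
It is thus a combination of $n+2$ neurons $\varrho(a_i\cdot x+b_i)$.
Lemma~\ref{lem:hard} and \eqref{eq:transfer} give
\[
  e\gtrsim t^\beta(\kappa\log\kappa)^{-\beta/d}
   \asymp\big(\kappa^{d(D-1)+1}\log\kappa\big)^{-\beta/d}.
\]
Neither choice of $f$ depends on $\Phi$.
We take the one with the larger bound and let $e$ decrease to $\|f-\Real(\Phi)\|_{L^p(\mu)}$.
\end{proof}

\end{document}
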